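# Estimating the conditional error distribution when the regression function is rough

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the regression model $Y=m(X)+\varepsilon$ with a $d$-dimensional covariate we estimate $F(y|x)=P(\varepsilon\le y\mid X=x)$ at a fixed interior point $x$. Let $m$ have Hölder smoothness $s$, let $F$ and its density have smoothness $\beta$ in $x$, and let $F$ have smoothness $\gamma>1$ in $y$. The first $k\ge1$ conditional error moments are known, where $k=1$ means centredness alone. Put $r=\beta/(2\beta+d)$. Under moment conditions, and for a design density bounded away from zero and infinity, we construct estimators whose bias-corrected processes have Gaussian limits at the rate $n^{-r}$ whenever
$$s>rd/\min(k+1,\gamma-2r).$$
In the setting of Kiwitt and Neumeyer this replaces two derivatives of $m$ by $s>1/3$. If $\gamma\ge3/2$ and the model contains a smooth reference density, the threshold is sharp, so known moments can improve the rate of convergence. Under these conditions we also determine the minimax exponent if $\gamma\le k+1$, or $s\ge rd/(k+1)$, or $k$ is odd and $s\le1$. Above the threshold and for $s\le\beta$, the smallest asymptotic variance of regular estimators at the reference density is a step function of $s$, which we identify except at its possible jump points.

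AMS 2020 Classification: Primary 62G08, Secondary 62G30, 62G20, 62C20

Keywords and Phrases: Appell polynomials, deconvolution, efficiency, minimax rate, residual empirical process, weak convergence

## 1 Introduction

Suppose that independent observations $(X_1,Y_1),\dots,(X_n,Y_n)$ follow the model
$$Y=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0,\tag{1.1}$$
where $X$ takes values in $[0,1]^d$ and the error need not be independent of $X$. What the covariate says about $Y$ beyond the mean is described by the conditional error distribution function $F(y|x)$, with density $f(y|x)$. We estimate $F(\cdot|x)$ at a fixed $x\in(0,1)^d$. We allow for the additional information that
$$\mu_j(t)=E[\varepsilon^j\mid X=t],\quad j=1,\dots,k,\quad\text{are known functions.}\tag{1.2}$$
For $k=1$ this is just (1.1). For $k=2$ the variance function is known as well.

When the errors, possibly after scaling, are independent of the covariate, their distribution can be estimated from residuals at the rate $n^{-1/2}$. See Akritas & Van Keilegom (2001), and Müller, Schick & Wefelmeyer (2009), who assume that $m$ has smoothness $s>3d/2$.

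The conditional problem was treated by Kiwitt & Neumeyer (2010), referred to as KN below. For $d=1$, their Theorems 2.1 and 3.1 give expansions and Gaussian limits for a kernel estimator and an empirical likelihood estimator, at rates up to $n^{-2/5}$. Both $m$ and the design density are assumed twice continuously differentiable. In their results additional information changes the bias and the variance, but not the rate. Veraverbeke, Gijbels & Omelka (2014) study a related estimator of the conditional distribution of $Y$.

The effect of a rough mean has mainly been studied for the conditional variance. See Wang, Brown, Cai & Levine (2008) and Shen, Gao, Witten & Han (2020), and for constant variance Aronow & Lopatto (2026) and Dobriban, Mukherjee, Robins & Wang (2026). We know of no corresponding published result for $F(\cdot|x)$. Here higher powers of the error in estimating $m$ matter, and so does the smoothness of $F$ in $y$. With $s,\beta,\gamma$ as in the abstract, the relevant quantities turn out to be
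$$r=\frac{\beta}{2\beta+d},\qquad s^*=\frac{rd}{\min(k+1,\gamma-2r)}.\tag{1.3}$$
The rate $n^{-r}$ is the one available when the errors are observed.

In section 2 we deconvolve the local distribution of the residuals. Under the model assumptions of section A we obtain an expansion and weak convergence for every $s>s^*$, with no bias term from the estimation of $m$.

In section 3 we use the known moments that the deconvolution does not need to reduce the variance. We also give a lower bound for the variance of regular estimators.

In section 4 we show that, for $\gamma\ge3/2$, the rate $n^{-r}$ is unattainable when $s<s^*$. We determine the minimax exponent in the cases listed in the abstract and give examples. All lower bounds assume that the model contains a smooth reference density. Section 5 concludes the paper.

Several ingredients are borrowed. Deconvolution by a Taylor series is in the spirit of Carroll & Hall (2004). Noise moments are used to cancel first-stage errors by Mackey, Syrgkanis & Zadik (2018) and Jin, Mackey & Syrgkanis (2025). For higher order corrections and products of independent undersmoothed fits see Robins, Li, Tchetgen & van der Vaart (2008) and Newey & Robins (2018). Close pairs of covariates are used by Robins et al. (2008) and Shen et al. (2020). Our moment matching priors follow Wang et al. (2008), and Aronow & Lopatto (2026) combine such priors with partitions of unity and connected components. The last step of the last proof is inspired by disagreement percolation [van den Berg & Maes (1994)].

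Assumptions and proofs are collected in the appendix.

## 2 Deconvolution based estimation

Let $h$ be a bandwidth for the covariate and $w$ a bandwidth for the residuals. Write
$$N=nh^d,\quad \mathcal W=x+[-h,h]^d,\quad J=\lceil\gamma\rceil-1,\quad \bar k=\max(k,J).$$
Fix an integer $1\le q\le\min(k,J)$, the number of known moments used in the deconvolution.

**Residuals.** Set aside $\lceil\log^2n\rceil+\bar k$ disjoint blocks of $n_0=\lfloor n/\log^3n\rfloor$ observations each. Let $\mathcal I$ consist of the remaining indices with $X_i\in\mathcal W$. Sums over $i$ run over $\mathcal I$ unless stated otherwise.

A *fit of mesh $b$* divides $[0,1]^d$ into $\lceil1/b\rceil^d$ congruent cubes. On each cube it fits a polynomial of degree $\lceil s\rceil-1$ by least squares to the data of one block. Let $\hat m$ be the pointwise median of the fits of mesh $b=(n_0w^2)^{-1/d}$ from the first $\lceil\log^2n\rceil$ blocks. Let $\tilde m_1,\dots,\tilde m_{\bar k}$ be the fits of mesh $\delta=(\log^4n/n_0)^{1/d}$ from the other blocks. Put
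$$\hat\varepsilon_i=Y_i-\hat m(X_i),\qquad \Delta_i=(m-\hat m)(X_i),\qquad \tilde\Delta_{il}=(\tilde m_l-\hat m)(X_i).$$
The residual $\hat\varepsilon_i=\varepsilon_i+\Delta_i$ has conditional distribution function $F(y-\Delta_i|X_i)$. To undo this shift we estimate the powers of $\Delta_i$.

**Powers of the first-stage error.** Define the Appell polynomials by $A_0=1$ and
$$A_j(y|t)=y^j-\sum_{l=0}^{j-1}\binom jl\mu_{j-l}(t)A_l(y|t).\tag{2.1}$$
They are known for $j\le k$, and induction gives
$$E[A_j(\varepsilon+z|t)\mid X=t]=z^j,\qquad z\in\mathbb R.\tag{2.2}$$
For $0\le j\le\bar k$ expand
$$\sum_{S\subset\{1,\dots,j\},\ |S|\le q}\ \prod_{l\in S}(T-\tilde\Delta_{il})\prod_{l\le j,\ l\notin S}\tilde\Delta_{il}\tag{2.3}$$
in powers of $T$, replace each $T^p$ by $A_p(\hat\varepsilon_i|X_i)$, and call the result $D_{ij}$. For $j\le q$ this is simply $D_{ij}=A_j(\hat\varepsilon_i|X_i)$.

**The estimator.** Let $U(u)$ be the vector of monomials in $u\in\mathbb R^d$ of degree less than $\beta$, with $U_0=U(0)=(1,0,\dots,0)^\top$. For a kernel $K$ put $U_i=U((X_i-x)/h)$, $K_i=N^{-1}K((X_i-x)/h)$ and
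$$V(y)=\sum_iK_iU_iI\{\hat\varepsilon_i\le y\},\qquad \hat M_j=\frac{(-1)^j}{j!}\sum_iK_iU_iU_i^\top D_{ij}.$$
Write $M_0=\hat M_0$ and invert the matrix power series with coefficients $\hat M_j$:
$$\Gamma_0=M_0^{-1},\qquad \Gamma_l=-\sum_{j=1}^l\Gamma_{l-j}\hat M_jM_0^{-1}.\tag{2.4}$$
For a second kernel $W$ let $W_w=w^{-1}W(\cdot/w)$. Put $\mathcal D^0v=v$, and $\mathcal D^lv=(v*W_w)^{(l)}$ for $l\ge1$. Our estimator is
$$\hat F_n(y|x)=U_0^\top\sum_{l=0}^J\Gamma_l\,\mathcal D^lV(y).\tag{2.5}$$
Inverses of singular matrices are set to zero throughout.

Let $\omega_i=U_0^\top M_0^{-1}U_iK_i$ be the usual local polynomial weights, and let $K_*=U_0^\top(\int KUU^\top)^{-1}UK$ be the equivalent kernel. The smoothing bias that would be present even with observed errors is
$$B_n(y)=\sum_i\omega_iF(y|X_i)-F(y|x),$$
which is $O_p(h^\beta)$ uniformly in $y$. Derivatives $F^{(j)}$ are taken with respect to $y$.

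**Theorem 2.1** *Let the model, kernel and bandwidth assumptions of section A hold, and let*
$$s>\frac{rd}{\min(q+1,\gamma-2r)}.\tag{2.6}$$
*(a) Uniformly in $y\in\mathbb R$,*
$$\hat F_n(y|x)=\sum_i\omega_i\Big(I\{\varepsilon_i\le y\}-\sum_{j=1}^q\frac{(-1)^j}{j!}F^{(j)}(y|x)A_j(\varepsilon_i|X_i)\Big)+o_p(N^{-1/2}).$$
*(b) If the design density $f_X$ is continuous at $x$, then $\sqrt N(\hat F_n(\cdot|x)-F(\cdot|x)-B_n)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process with covariance*
$$\frac{\int K_*^2}{f_X(x)}\,E[\psi_y(\varepsilon)\psi_z(\varepsilon)\mid X=x],\tag{2.7}$$
*where*
$$\psi_y(\varepsilon)=I\{\varepsilon\le y\}-\sum_{j=0}^q\frac{(-1)^j}{j!}F^{(j)}(y|x)A_j(\varepsilon|x).$$

The proof is in section B.1. For $q=\min(k,J)$ condition (2.6) is $s>s^*$, because $J+1\ge\gamma$. The choice $h\asymp n^{-1/(2\beta+d)}$ gives $\sqrt N\asymp n^r$.

**Remark 2.2** The setting of KN corresponds to $d=1$ and $\beta=\gamma=2$. Take $k=q=1$ and a symmetric $K$. Then $K_*=K$ and $\psi_y(\varepsilon)=I\{\varepsilon\le y\}-F(y|x)+f(y|x)\varepsilon$. So (2.7) is the covariance in their Theorem 2.1 for bandwidth ratio $\lambda=0$.

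We obtain this limit for $s>1/3$ and without derivatives of $f_X$. We do assume a bounded third absolute error moment, and we make explicit a bound on the derivatives of $F(y|\cdot)$ that occur in their bias term. For general $d$ and $\beta=\gamma=2$ one has $s^*=d/(d+2)$, so a Lipschitz regression function suffices in every dimension.

## 3 Variance reduction and efficiency

The moments of order $q+1,\dots,k$ have not been used yet. Let $c_{q+1}(y),\dots,c_k(y)$ minimize the conditional second moment, given $X=x$, of
$$\psi_y^*(\varepsilon)=\psi_y(\varepsilon)-\sum_{j=q+1}^kc_j(y)A_j(\varepsilon|x),$$
and denote the minimum by $v_q(y)$. Raising $q$ fixes one more coefficient, so $v_q(y)$ is nondecreasing in $q$.

Let $\hat c_j(y)$ be the coefficients in the least squares regression, with weights $K_i$, of
$$I\{\hat\varepsilon_i\le y\}-\sum_{j=0}^q\frac{(-1)^j}{j!}\mathcal D^j\hat F_n(y|x)A_j(\hat\varepsilon_i|X_i)$$
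on $A_j(\hat\varepsilon_i|X_i)$, $q<j\le k$. Define
$$\hat F_n^*(y|x)=\hat F_n(y|x)-\sum_{j=q+1}^k\hat c_j(y)\sum_i\omega_i\big(A_j(\hat\varepsilon_i|X_i)-D_{ij}\big).$$

**Theorem 3.1** *Let the assumptions of Theorem 2.1(b) hold.*

*(a) Uniformly in $y\in\mathbb R$,*
$$\hat F_n^*(y|x)=\hat F_n(y|x)-\sum_{j=q+1}^kc_j(y)\sum_i\omega_iA_j(\varepsilon_i|X_i)+o_p(N^{-1/2}).$$
*(b) The process $\sqrt N(\hat F_n^*(\cdot|x)-F(\cdot|x)-B_n)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process. Its covariance is (2.7) with $\psi^*$ in place of $\psi$.*

For the information (1.2) and $\lambda=0$, the empirical likelihood estimator of KN has an influence function of the form $\psi_y^*$ with $q=1$, but with possibly different coefficients. Its asymptotic variance is therefore at least that of $\hat F_n^*$ with $q=1$.

We next ask whether the increase of the variance with $q$ can be avoided. Let $\mathcal P$ be the model class and $f_0$ the reference density from section A, with distribution function $F_0$. Fix $y$. Call an estimator $T_n$ *regular with variance $v$* if
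$$\sqrt N\big(T_n-F(y|x)-B_n(y)\big)\to\mathcal N(0,v)$$
in distribution along every sequence of models in $\mathcal P$ with uniform design and $\sup_{z,t}|F(z|t)-F_0(z)|\to0$.

**Theorem 3.2** *Let the model, kernel and reference density assumptions hold, and let $h\asymp n^{-1/(2\beta+d)}$. Compute $v_q(y)$ under $f_0$.*

*(a) Under (2.6), $\hat F_n^*(y|x)$ is regular with variance $v_q(y)\int K_*^2$.*

*(b) If $s<rd/q$, or if $q=1$ and $s\le\beta$, every regular estimator has variance $v\ge v_q(y)\int K_*^2$.*

The proofs are in sections B.1 and B.2.

**Remark 3.3** Let $s^*<s\le\beta$ and $rd/s\notin\{2,3,\dots\}$. Then both parts apply with $q=\max(1,\lfloor rd/s\rfloor)$, so the optimal variance is a step function of $s$. Each time $s$ falls below one of the values $rd/2,rd/3,\dots$, one more known moment is needed to preserve the rate. Its coefficient can then no longer be chosen to minimize the variance.

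## 4 Minimax rates and examples

The *minimax exponent* $r^*$ is the supremum of all $e$ for which some estimator satisfies $\sup_y|T_n(y)-F(y|x)|=O_p(n^{-e})$ uniformly over $\mathcal P$. Put
$$r_1=\frac{\gamma s}{2s+d},\qquad r_2=\frac{(k+1)s}{d},\qquad r_3=\frac{2rr_2}{r+r_2}.$$

**Theorem 4.1** *Let the model assumptions hold.*

*(a) We have $r^*\ge\min(r,r_1,r_2)$.*

*(b) If $k$ is odd and $s\le1$, then $r^*\ge\min(r,r_1,r_3)$.*

*(c) If $\gamma\ge3/2$ and the reference density assumption holds, then $r^*\le\min(r,r_1,r_3)$. This remains true if the design is known to be uniform.*

The proof is in section B.3. Note that $r_3$ lies between $r$ and $r_2$, that $r_1<r$ if and only if $s<rd/(\gamma-2r)$, and that $r_1<r_2$ when $\gamma\le k+1$. This gives the following corollary.

**Corollary 4.2** *Under the assumptions of Theorem 4.1(c), $r^*<r$ if and only if $s<s^*$. Moreover,*
$$r^*=\min(r,r_1,r_3)$$
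*if $\gamma\le k+1$, or $s\ge rd/(k+1)$, or $k$ is odd and $s\le1$. For odd $k$ and $d\le2(k+1)$ these cases cover all $s>0$.*

For $d=k=1$, the exponent $\min(r,r_3)$ is the one found by Shen et al. (2020) for the variance function. The term $r_1$ has no counterpart there. In the examples let $d=1$ and $\beta=2$, so that $r=2/5$.

**Example 1.** For $\gamma=2$ and every $k$ we have $r^*=\min(2/5,\,2s/(2s+1))$. Thus the constant $1/3$ in Remark 2.2 cannot be lowered, however many moments are known.

**Example 2.** For $\gamma=5$ the threshold equals $1/5$, $2/15$ and $1/10$ for $k=1,2,3$, respectively. At $s=1/6$ the minimax exponent is $4/11$ without additional information, and $2/5$ when the variance function is known.

**Example 3.** Let $\gamma=5$ and $k=2$, and let $f=f(\cdot|x)$ be symmetric. With expectations taken under $f$,
$$v_2(y)-v_1(y)=E[A_2^2]\Big(\frac{f'(y)}2-\frac{E[A_2I\{\varepsilon\le y\}]}{E[A_2^2]}\Big)^2.$$
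For normal errors this vanishes, so the same limit variance is attained for all $s>2/15$. For logistic errors it is positive for some $y$, because $f''/f$ is bounded and $A_2$ is not. At such $y$ the optimal variance jumps at $s=1/5$, while the rate stays $n^{-2/5}$.

## 5 Conclusion

Gaussian limits for the conditional error distribution require much less smoothness of the regression function than was previously assumed. Known error moments can serve either to lower the required smoothness or to reduce the variance.

Some cases remain open. We have not settled weak convergence at $s=s^*$, or sharpness for $\gamma<3/2$. If $s<rd/(k+1)$ and $\gamma>k+1$, our bounds on $r^*$ may differ for even $k$ or for $s>1$. We treat only additional information of the form (1.2), whereas KN allow more general estimating functions. Finally, the block sizes were chosen to simplify the proofs, and we make no claim about small samples.

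## A Technical assumptions

The Hölder norm $\|g\|_\alpha$ is the sum of the supremum norms of all derivatives of order at most $\lceil\alpha\rceil-1$ and of the Hölder seminorms, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of these derivatives.

**Model assumptions.** Fix $s,\beta>0$, $\gamma>1$, $k\ge1$, $L\ge1$ and the functions $\mu_1=0,\mu_2,\dots,\mu_k$. The class $\mathcal P$ consists of all models (1.1), (1.2) such that, for all $t\in[0,1]^d$ and $y\in\mathbb R$:

1. $1/L\le f_X(t)\le L$ and $\|m\|_s\le L$.
2. $\|F(\cdot|t)\|_\gamma\le L$, $\|F(y|\cdot)\|_\beta\le L$ and $\|f(y|\cdot)\|_\beta\le L$.
3. $E[|\varepsilon|^{2\bar k+1}\mid X=t]\le L$.
4. $\|\mu_j\|_\beta\le L$ for $k<j\le J$.

The last condition is needed only for Theorem 4.1(b).

**Assumptions on the kernels.** $K$ is a bounded probability density vanishing outside $[-1,1]^d$. The kernel $W$ is infinitely differentiable, vanishes outside $[-1,1]$, and satisfies $\int W=1$ and $\int u^jW(u)\,du=0$ for $1\le j\le J$.

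**Bandwidth assumptions.** In the theorems of sections 2 and 3, $nh^{2\beta+d}=O(1)$, $N\ge n^c$ for some $c>0$, and $w=N^{-1/(2\gamma)}/\log n$.

**Reference density assumption.** There is a positive, infinitely differentiable density $f_0$ with $|f_0^{(j)}|\le C_jf_0$ for all $j$. The model with uniform design, $m=0$ and independent errors of density $f_0$ satisfies the model assumptions with $L/2$ in place of $L$. In particular, $\mu_1,\dots,\mu_k$ are the moments of $f_0$. For $k=1$ and large $L$ the logistic density qualifies.

## B Proofs

The constants $c,C>0$ may change from line to line, and $n$ is taken sufficiently large. We begin with four auxiliary results. They hold uniformly over $\mathcal P$ whenever
$$N\ge n^c,\qquad h\le n^{-c},\qquad b^s\le w\le n^{-c}.\tag{B.1}$$
Let $\mathcal F$ be generated by all covariates and by the blocks used for $\hat m$.

**Lemma B.1** *On an event in $\mathcal F$ with probability tending to one, the following hold.*

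*(i) $|\mathcal I|\asymp N$ and $\|M_0^{-1}\|\le C$. Each cube of mesh $\delta$ contains at most $C\log^7n$ covariates.*

*(ii) For all $i\in\mathcal I$ and $l\le\bar k$,*
$$|\Delta_i|\le Cw,\qquad |E[\tilde\Delta_{il}|\mathcal F]-\Delta_i|\le C\delta^s,\qquad E[\tilde\Delta_{il}^2|\mathcal F]\le C/\log^4n.$$

**Proof.** The expected number of covariates from one block in one cube is of order $\Lambda$, where $\Lambda=w^{-2}$ for mesh $b$ and $\Lambda=\log^4n$ for mesh $\delta$. Consider the Gram matrices of the rescaled monomials, divided by $\Lambda$. Their expectations have eigenvalues bounded away from zero and infinity. By Bernstein's inequality and a union bound, all of them are within $o(1)$ of their expectations with probability tending to one. The same argument proves (i).

On this event each fitted value is a linear combination of at most $C\Lambda$ responses, with weights bounded by $C/\Lambda$ that reproduce polynomials of degree less than $s$. Given the covariates, its bias is at most $Cb^s$ or $C\delta^s$, and its variance is at most $C/\Lambda$.

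By Chebyshev's inequality each fit of mesh $b$ is within $Cw$ of $m(X_i)$ with conditional probability at least $3/4$. By Hoeffding's inequality the median fails to be so with probability at most $e^{-c\log^2n}$. A union bound over $i$ gives $|\Delta_i|\le Cw$. The other two bounds follow, since $w$ and $\delta$ decay polynomially. □

In the proofs of the expansions and upper bounds we work on this event and condition on $\mathcal F$.

**Lemma B.2** *Let $a_i$ be $\mathcal F$-measurable with $|a_i|\le C/N$. For $1\le j\le\bar k$,*
$$\sum_ia_i\big(A_j(\hat\varepsilon_i|X_i)-\Delta_i^j\big)=\sum_ia_iA_j(\varepsilon_i|X_i)+o_p(N^{-1/2})=O_p(N^{-1/2}).$$
*For $q<j\le\bar k$,*
$$\sum_ia_i(D_{ij}-\Delta_i^j)=O(\delta^{(q+1)s})+o_p(N^{-1/2}).$$

**Proof.** By (2.2), the variables $A_j(\hat\varepsilon_i|X_i)-\Delta_i^j-A_j(\varepsilon_i|X_i)$ are centred. They are independent with variance $O(w^2)$. The $A_j(\varepsilon_i|X_i)$ are centred with bounded variance. This proves the first claim.

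The variables $\hat\varepsilon_i,\tilde\Delta_{i1},\dots,\tilde\Delta_{ij}$ are independent, and (2.3) is affine in each $\tilde\Delta_{il}$. Hence the mean of $D_{ij}$ is (2.3) with $T=\Delta_i$ and each $\tilde\Delta_{il}$ replaced by its mean. Without the restriction $|S|\le q$ this sum would equal $\Delta_i^j$. The omitted terms are $O(\delta^{(q+1)s})$.

For $j>q$, $D_{ij}$ is a fixed linear combination of terms $A_p(\hat\varepsilon_i|X_i)\prod_{l\in S}\tilde\Delta_{il}$ with $p+|S|=j\ge2$ and $S\ne\emptyset$. Fix $p$ and $S$. Each term has variance $O(\log^{-4}n)$, and terms from different cubes of mesh $\delta$ are independent. For $i\ne i'$ in the same cube, the covariance is
$$\Delta_i^p\Delta_{i'}^p\operatorname{Cov}\Big(\prod_{l\in S}\tilde\Delta_{il},\prod_{l\in S}\tilde\Delta_{i'l}\Big)=O\big(w^{2p}\log^{-4|S|}n\big)=O(\log^{-8}n).$$
By Lemma B.1(i) the weighted sum has variance $O(1/(N\log n))$. □

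For independent pairs $(\eta_i,\zeta_i)$ we shall use the inequality
$$E\sup_y\Big|\sum_i\big(\zeta_iI\{\eta_i\le y\}-E[\zeta_iI\{\eta_i\le y\}]\big)\Big|\le4\Big(\sum_iE\zeta_i^2\Big)^{1/2}.\tag{B.2}$$
It follows by symmetrizing, ordering the $\eta_i$, and applying Doob's $L^2$ inequality. Define
$$Z(y)=\sum_iK_iU_i\big(I\{\varepsilon_i\le y\}-F(y|X_i)\big),\qquad \hat Z(y)=V(y)-\sum_iK_iU_iF(y-\Delta_i|X_i).$$

**Lemma B.3** *We have $\sup_y|Z(y)|=O_p(N^{-1/2})$ and $\sup_{|y-z|\le w}|\hat Z(y)-Z(z)|=o_p(N^{-1/2})$.*

**Proof.** The first claim follows from (B.2). For the second, choose $-\infty=y_0<\dots<y_{2|\mathcal I|}=\infty$ such that $\sum_i(F(y|X_i)+F(y-\Delta_i|X_i))$ increases by one between neighbouring points. By Bernstein's inequality, the largest number of errors or residuals in a grid interval is $O_p(\log n)$. Rounding $y$ and $z$ down to grid points $y'$ and $z'$ therefore costs $O_p(\log n/N)$.

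If $|y-z|\le w$, boundedness of the densities gives
$$\sum_iP\big(I\{\hat\varepsilon_i\le y'\}\ne I\{\varepsilon_i\le z'\}\big)\le2+CNw.$$
Bernstein's inequality and a union bound over the $O(N^2)$ such pairs yield the bound $O_p(\sqrt{w\log n/N}+\log n/N)=o_p(N^{-1/2})$. □

**Proposition B.4** *Let $M_j=\frac{(-1)^j}{j!}\sum_iK_iU_iU_i^\top\Delta_i^j$. Suppose that (2.5) is computed from any matrices with $\|\hat M_j-M_j\|=O_p(\epsilon_n)$ for $1\le j\le J$, where $\epsilon_n\le w^J$. Then, uniformly in $y$,*
$$\begin{aligned}\hat F_n(y|x)={}&\sum_i\omega_iI\{\varepsilon_i\le y\}-\sum_{j=1}^JU_0^\top M_0^{-1}(\hat M_j-M_j)U_0\,F^{(j)}(y|x)\\&+O_p(w^\gamma+wh^\beta)+o_p(N^{-1/2}+\epsilon_n).\end{aligned}$$

**Proof.** Put $\theta(y)=M_0^{-1}\sum_iK_iU_iF(y|X_i)$ and $H_i(y)=F(y|X_i)-U_i^\top\theta(y)$. Then $\|\theta\|_\gamma\le C$ and $\sum_iK_iU_iH_i(y)=0$. On $\mathcal W$ the function $f(y|\cdot)$ is within $Ch^\beta$ of its Taylor polynomial, which least squares reproduces. Hence $|H_i'|\le Ch^\beta$. Expanding $\theta(y-\Delta_i)$ now gives
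$$\sum_iK_iU_iF(y-\Delta_i|X_i)=\sum_{j=0}^JM_j\theta^{(j)}(y)+O(w^\gamma+wh^\beta).$$
Consequently,
$$S_n:=V-\sum_{j=0}^J\hat M_j\theta^{(j)}=\hat Z-\sum_{j=1}^J(\hat M_j-M_j)\theta^{(j)}+O(w^\gamma+wh^\beta).\tag{B.3}$$

We have $\hat M_j=O_p(w^j)$, and so $\Gamma_l=O_p(w^l)$ by (2.4). For $0\le l,j\le J$,
$$\mathcal D^l\theta^{(j)}=\begin{cases}\theta^{(l+j)}+O(w^{\gamma-l-j}),&l+j\le J,\\ O(w^{\gamma-l-j}),&l+j>J.\end{cases}$$
The first case follows from the vanishing moments of $W$. In the second case $W^{(l)}$ annihilates the Taylor polynomial of $\theta^{(j)}$, whose degree is $J-j<l$. By (2.4) it follows that
$$\sum_{l=0}^J\Gamma_l\mathcal D^lV=\theta+M_0^{-1}S_n+\sum_{l=1}^J\Gamma_l\mathcal D^lS_n+O_p(w^\gamma).\tag{B.4}$$
Since $\int W^{(l)}=0$ for $l\ge1$, the last sum is $O_p(1)\sup_{|y-z|\le w}|S_n(y)-S_n(z)|$. By (B.3), Lemma B.3 and $\|\theta\|_\gamma\le C$, this has the order of the asserted remainder.

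Finally, comparing $g^{(j)}$ with $(g*W_u)^{(j)}$ gives
$$\|g^{(j)}\|_\infty\le C\big(u^{-j}\|g\|_\infty+u^{\gamma-j}\|g\|_\gamma\big),\qquad 0<u\le1,\ j\le J.\tag{B.5}$$
As $\theta-U_0F(\cdot|x)=O(h^{\beta\wedge1})$, this shows $\theta^{(j)}-U_0F^{(j)}(\cdot|x)\to0$ uniformly. Multiply (B.4) by $U_0^\top$, insert (B.3), and replace $\hat Z$ by $Z$. The identity $U_0^\top(\theta+M_0^{-1}Z)(y)=\sum_i\omega_iI\{\varepsilon_i\le y\}$ completes the proof. □

### B.1 Proofs of Theorems 2.1 and 3.1

**Proof of Theorem 2.1.** (a) The bandwidth assumptions give $N=O(n^{2r})$ and $h^\beta=O(N^{-1/2})$. The inequality $b^s\le w$ is equivalent to $w^{2s+d}\ge n_0^{-s}$. It holds because $w\ge cn^{-r/\gamma}/\log n$ and, by (2.6), $r(2s+d)<\gamma s$. Thus (B.1) is satisfied.

Also $w^\gamma=o(N^{-1/2})$ and $N^{-1/2}=o(w^J)$, and (2.6) gives $\delta^{(q+1)s}=o(N^{-1/2})$. By Lemma B.2, Proposition B.4 applies with $\epsilon_n=N^{-1/2}$. Since
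$$U_0^\top M_0^{-1}(\hat M_j-M_j)U_0=\frac{(-1)^j}{j!}\sum_i\omega_i(D_{ij}-\Delta_i^j),$$
a second use of Lemma B.2 gives the expansion.

(b) The blocks contain $o(n)$ observations. The law of large numbers therefore gives $N\sum_i\omega_i^2\to\int K_*^2/f_X(x)$ in probability, and we have $|\omega_i|\le C/N$.

Let $G_n$ be distribution functions with bounded absolute moments of order $2\bar k+1$ that converge uniformly to $F(\cdot|x)$. Truncation and integration by parts show that
$$\sup_{y\le\infty}\Big|\int_{-\infty}^yz^j\,dG_n(z)-\int_{-\infty}^yz^jF(dz|x)\Big|\to0,\qquad j\le2\bar k.\tag{B.6}$$
This applies, uniformly in $i\in\mathcal I$, to the conditional laws of $\varepsilon_i$ and $\hat\varepsilon_i$. In particular the coefficients of $A_j(\cdot|X_i)$ converge to those of $A_j(\cdot|x)$. So the conditional covariances of $\sqrt N$ times the sum in (a) converge to (2.7). The conditional mean of that sum is $F(y|x)+B_n(y)$. Lyapunov's theorem, with moments of order $2+1/\bar k$, gives finite dimensional convergence.

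The terms with $j\ge1$ are tight random variables times fixed bounded functions of $y$. For the indicator term we use Theorem 2.2.1 of Koul (2002). It implies that $\sum_id_i(I\{\eta_i\le u\}-G_i(u))$ is asymptotically equicontinuous on $[0,1]$ if the $\eta_i$ are independent with equicontinuous distribution functions $G_i$ on $[0,1]$, $\sum d_i^2=1$ and $\max|d_i|\to0$. Apply it conditionally, with $d_i$ proportional to $\omega_i$ and $\eta_i=\Phi(\varepsilon_i)$, where $\Phi$ is the standard normal distribution function. The $G_i$ are equicontinuous because the error densities and moments are uniformly bounded. □

**Proof of Theorem 3.1.** By Lemma B.2, for $q<j\le k$,
$$\sum_i\omega_i\big(A_j(\hat\varepsilon_i|X_i)-D_{ij}\big)=\sum_i\omega_iA_j(\varepsilon_i|X_i)+o_p(N^{-1/2}).$$
For (a) it therefore suffices to show that $\hat c_j\to c_j$ uniformly in probability.

Theorem 2.1 gives $\mathcal D^j\hat F_n-F^{(j)}=O_p(w^{-j}N^{-1/2}+w^{\gamma-j})=o_p(1)$ uniformly, for $j\le q$. The normal equations further involve weighted means of $A_j(\hat\varepsilon_i|X_i)A_l(\hat\varepsilon_i|X_i)$ and of $A_j(\hat\varepsilon_i|X_i)I\{\hat\varepsilon_i\le y\}$. These differ from their conditional expectations by $o_p(1)$. For the former this is the weak law of large numbers, as moments of order $1+1/(2\bar k)$ are bounded. For the latter it holds uniformly in $y$ by (B.2). The expectations converge by (B.6), and the limiting Gram matrix is nonsingular because the error has a density. This proves (a).

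The $c_j$ are bounded, so (b) follows as in Theorem 2.1. □

### B.2 Proof of Theorem 3.2

We first fix notation for all lower bounds. The design is uniform, and $E_0$ denotes integration with respect to $f_0$ or its products. In the lower bounds the symbols $\delta$ and $w$ are chosen afresh. The bound $|f_0'|\le C_1f_0$ implies that, for $|z|\le1$,
$$f_0(y-z)/f_0(y)=1+O(|z|),\qquad |f_0^{(j)}(y-z)|\le C_j'f_0(y).\tag{B.7}$$
Take a smooth $\phi\ge0$ with support in $(-1,1)^d$ that is positive on $[-1/2,1/2]^d$. Put $\phi_j=\phi/(\sum_{\nu\in\mathbb Z^d}\phi(\cdot-\nu)^j)^{1/j}$, so that $\sum_\nu\phi_j(\cdot-\nu)^j=1$. For a smooth $\chi$ with support in $(-1,1)^d$ write $\chi_h(t)=\chi((t-x)/h)$.

Let $|\xi_\nu|\le1$ and $a=c\delta^s$. Then $a\sum_\nu\xi_\nu\phi_j(\cdot/\delta-\nu)$ has Hölder norm of order $s$ at most $Cc$. The same holds after multiplication by $\chi_h$ if $\delta\le h$. We always take $c$ so small that the regression functions below are admissible.

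**Lemma B.5** *Let $\lambda=n\delta^d\to0$. Consider two priors, indexed by $\tau=0,1$, each with a nonrandom error law. Under each prior let the $\xi_\nu$ be independent random vectors, and let $m(t)$ depend only on those $\xi_\nu$ with $|t/\delta-\nu|_\infty<1$. Outside $\mathcal W$ let $m=0$ and let the error density be $f_0$.*

*For $p$ design points in $\mathcal W$ let $\ell_\tau$ be the mixture density of their responses relative to $f_0^{\otimes p}$. Suppose that always $\ell_0\ge2^{-p}$ and $|\ell_1-\ell_0|\le C^p\rho$. Then the Kullback–Leibler divergence of the sample law under $\tau=1$ from that under $\tau=0$ satisfies*
$$\mathrm{KL}\le n\int_{\mathcal W}\mathrm{KL}_t\,dt+C'N\lambda\rho^2,$$
*where $\mathrm{KL}_t$ is the divergence for a single response at $t$.*

**Proof.** Join two covariates in $\mathcal W$ if their supremum distance is at most $2\delta$. Given the design, responses in different components are independent, so their divergences add. Single points contribute at most the first term. A component of size $p\ge2$ contributes at most $E_0[(\ell_1-\ell_0)^2/\ell_0]\le C^p\rho^2$. Counting spanning trees, the expected number of such components is at most
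$$\binom np p^{p-2}(2h)^d(4\delta)^{d(p-1)}\le C^pN\lambda^{p-1}.$$
Summing over $p\ge2$ gives the claim. □

**Proof of Theorem 3.2.** (a) The four auxiliary results are uniform over $\mathcal P$. Along the sequences considered, $F^{(j)}(\cdot|x)\to F_0^{(j)}$ uniformly for $j\le J$ by (B.5), and (B.6) holds with limit $F_0$. The proofs in section B.1 therefore apply unchanged.

(b) Let $u_j=(-1)^jf_0^{(j)}/(j!f_0)$. Integration by parts and (2.2) give $E_0[u_jA_l]=I\{j=l\}$. Also $E_0[u_jI\{\varepsilon\le y\}]=(-1)^jF_0^{(j)}(y)/j!$. Hence $E_0[u_j\psi_y^*]=0$ for $1\le j\le q$. Put
$$\alpha_j=E_0[\psi_y^*A_j],\qquad u^*=\psi_y^*-\sum_{j=1}^q\alpha_ju_j.$$
Then $u^*$ is orthogonal to $A_0,\dots,A_k$, and
$$E_0[u^*I\{\varepsilon\le y\}]=E_0[u^*\psi_y^*]=v_q(y).$$
Let $u$ be smooth, compactly supported and orthogonal to $A_0,\dots,A_k$. Such functions approximate $u^*$ in $L^2(f_0)$, since only finitely many continuous linear constraints are imposed.

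Fix $\chi$ as above and a small $\vartheta>0$. Under $\tau=0$ the error density is $f_0$. Under $\tau=1$ it is $f_0(1+\vartheta N^{-1/2}\chi_h(t)u)$, which is admissible because $N^{-1/2}\asymp h^\beta$.

Suppose first that $s<rd/q$. Let $\delta=(n\log n)^{-1/d}$ and $a=c\delta^s$, so that $a^q\sqrt N\to\infty$. With a second cutoff $\bar\chi$ that equals one on the support of $\chi$, put
$$m(t)=a\bar\chi_h(t)\sum_{j=1}^q\sum_\nu\xi_{j\nu}\phi_j(t/\delta-\nu).$$
The $\xi_{j\nu}$ are independent, with densities $\frac12(1+\tau\eta_{j\nu}\mathcal L_j)$ on $[-1,1]$. Here $\mathcal L_j$ is the Legendre polynomial of degree $j$, normalized by $\frac12\int_{-1}^1z^j\mathcal L_j(z)\,dz=1$, and
$$\eta_{j\nu}=\frac{\vartheta\alpha_j\chi_h(\delta\nu)}{a^j\sqrt N}\to0.$$

We verify the conditions of Lemma B.5. The bound $\ell_0\ge2^{-p}$ follows from (B.7). Replacing the error density by $f_0$ changes $\ell_1$ by at most $C^pN^{-1/2}$. Next change the laws of the at most $q2^dp$ relevant $\xi_{j\nu}$ one at a time. The $j$th derivative of $\prod_{l\le p}f_0(y_l-m(t_l))/f_0(y_l)$ in $\xi_{j\nu}$ is bounded by $C^pa^j$, and $\mathcal L_j$ annihilates polynomials of lower degree. Each change therefore costs at most $C^pN^{-1/2}$. So the lemma applies with $\rho=N^{-1/2}$.

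For $p=1$, the same Taylor expansion shows that $\xi_{j\nu}$ contributes $\eta_{j\nu}(a\bar\chi_h(t)\phi_j(t/\delta-\nu))^j(u_j+O(a))$. Summing, and using $\delta/h\to0$, we obtain uniformly
$$\ell_0=1+o(1),\qquad \ell_1-\ell_0=\frac{\vartheta}{\sqrt N}\Big(\chi_h(t)\Big(u+\sum_{j=1}^q\alpha_ju_j\Big)+o(1)\Big).\tag{B.8}$$
Hence
$$\limsup\mathrm{KL}\le\frac{\vartheta^2}2\int\chi^2\ E_0\Big(u+\sum_j\alpha_ju_j\Big)^2.\tag{B.9}$$
If $q=1$ and $s\le\beta$, take instead $m=\tau\vartheta\alpha_1N^{-1/2}\chi_h$. The observations are then independent and (B.8) holds, so (B.9) holds again.

Regularity along every sequence of models implies uniform convergence over the supports of the priors. Moreover $\sum_i\omega_i\chi_h(X_i)\to\int K_*\chi$ in probability. Under the two mixtures, $\sqrt N(T_n-F_0(y))$ therefore has normal limits with variance $v$, whose means differ by $\vartheta\int K_*\chi\;E_0[uI\{\varepsilon\le y\}]$. The divergence does not increase under measurable maps and is lower semicontinuous under weak convergence. Thus (B.9) gives
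$$\Big(\int K_*\chi\Big)^2\big(E_0[uI\{\varepsilon\le y\}]\big)^2\le v\int\chi^2\ E_0\Big(u+\sum_j\alpha_ju_j\Big)^2.$$
Letting $\chi\to K_*$ and $u\to u^*$ in $L^2$ yields $v\ge v_q(y)\int K_*^2$. □

### B.3 Proof of Theorem 4.1

**(a)** Let $0<e<\min(r,r_1,r_2)$ and choose
$$\rho=n^{-e},\qquad h=\rho^{1/\beta},\qquad w=\rho^{1/\gamma},\qquad q=\min(k,J).$$
Since $e<\min(r,r_1)$, condition (B.1) holds and $N^{-1/2}\le\rho$. Lemma B.2 gives $\hat M_j-M_j=O_p(\rho)$. Its second part is needed only if $q=k<J$, and then $\delta^{(k+1)s}\le\rho$. By Proposition B.4, Lemma B.3 and $B_n=O_p(h^\beta)$, the error of $\hat F_n$ is $O_p(\rho)$.

**(b)** Let $0<e<\min(r,r_1,r_3)$ and define $\rho,h,w$ as in (a). We construct estimators with
$$\sup_{\mathcal W}|\hat\mu_j-\mu_j|=O_p(\rho),\qquad k<j\le J.\tag{B.10}$$
Insert them in (2.1) to obtain $\hat A_j$, and use $D_{ij}=\hat A_j(\hat\varepsilon_i|X_i)$ for all $j\le J$. The coefficients of $\hat A_j-A_j$ are $O_p(\rho)$ uniformly on $\mathcal W$. The first part of Lemma B.2 then gives $\hat M_j-M_j=O_p(\rho)$, and we conclude as in (a).

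To find close pairs, divide $\mathcal W$ into $G\asymp\rho^{-2}$ congruent cubes. The ratio $N/G\asymp n\rho^{1/r}$ grows polynomially. So with probability tending to one each cube contains at least $n_1=\lfloor cN/G\rfloor$ covariates. Divide each cube into $B\asymp(n_1/\log n)^2$ congruent subcubes. By Maclaurin's inequality, $n_1$ independent, identically distributed points occupy distinct subcubes with probability at most
$$\prod_{l<n_1}(1-l/B)\le \exp(-c\log^2n).$$
Thus, using the covariates only, we can with probability tending to one select in every cube two observations $(X,Y)$, $(X',Y')$ with
$$|X-X'|^d\le Cn^{-2}\rho^{-1/r}\log^2n.$$
Since $s\le1$ and $e<r_3$, this implies $|m(X)-m(X')|^{k+1}\le C\rho$.

As $k+1$ is even, for $j>k$ we may write
$$\Pi_j(z,z')=\tfrac12(z-z')^{k+1}(z+z')^{j-k-1}=\tfrac12(z^j+z'^j)+\sum_{l=1}^{j-1}\pi_{jl}z^lz'^{\,j-l}.$$
By (2.1), $A_j^\circ=A_j+\mu_j$ involves only $\mu_1,\dots,\mu_{j-1}$. For each selected pair form
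$$\tfrac12\big(A_j^\circ(Y|X)+A_j^\circ(Y'|X')\big)+\sum_{l=1}^{j-1}\pi_{jl}A_l(Y|X)A_{j-l}(Y'|X').\tag{B.11}$$
Given the covariates, these $G$ variables are independent with bounded variance. By (2.2) their means are
$$\tfrac12(\mu_j(X)+\mu_j(X'))+\Pi_j(m(X),m(X')),$$
and the last term is $O(\rho)$.

Regress (B.11) on $\frac12(U((X-x)/h)+U((X'-x)/h))$ by least squares. There is one pair in each cube, so the normalized Gram matrix converges to $2^{-d}\int_{[-1,1]^d}UU^\top$. The fitted polynomial therefore estimates $\mu_j$ uniformly on $\mathcal W$ with error $O_p(G^{-1/2}+h^\beta+\rho)=O_p(\rho)$.

Now proceed inductively in $j$, replacing the unknown lower moments in (B.11) by their estimates. This changes (B.11) by at most $O_p(\rho)(1+|Y|+|Y'|)^j$, with the same $O_p(\rho)$ factor for all pairs. It therefore changes the fit by $O_p(\rho)$, which proves (B.10).

**(c)** It suffices to find two priors whose sample laws have total variation distance tending to zero, and whose nonrandom targets $F(\cdot|x)$ differ by at least $cn^{-e}$ in the supremum norm. Then $r^*\le e$. Let $\chi$ be as in section B.2, with $\chi(0)=1$.

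**The bound $r^*\le r$.** Let $e>r$, $\rho=n^{-e}$, $h=\rho^{1/\beta}$ and $m=0$. Compare $f_0$ with $f_0+c\rho\chi_h(t)f_0^{(k+1)}$. Integration by parts shows that the moments of order $0,\dots,k$ agree, so both models belong to $\mathcal P$ for small $c$. The targets differ by a multiple of $\rho$, and $\mathrm{KL}\le CN\rho^2\to0$.

**The bound $r^*\le r_3$.** By the first bound we may assume $r_2<r$. Take $r_3<e<r$ and put
$$\rho=n^{-e},\qquad h=\rho^{1/\beta},\qquad \delta=\rho^{1/((k+1)s)},\qquad a=c\delta^s.$$
Then $\lambda=n\delta^d\to0$, $\delta\le h$ and $N\lambda\rho^2=n^{2-2e/r_3}\to0$. Choose an integer $R>k$ with $Na^{2R+2}\to0$. Let
$$m(t)=a\chi_h(t)\sum_\nu\xi_\nu\phi_{k+1}(t/\delta-\nu),$$
with independent, identically distributed $\xi_\nu\in[-1,1]$.

Under $\tau=0$ the $\xi_\nu$ are uniform. Under $\tau=1$ their cumulants up to order $R$ are the same, except that the one of order $k+1$ is increased by a small fixed $\kappa_0>0$. Such a law exists, since adding a small polynomial to the uniform density produces any sufficiently small change of the first $R$ moments. By the choice of $\phi_{k+1}$, the moment generating functions $\mathcal M_\tau$ of $m(t)$ satisfy
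$$\mathcal M_1(z)\exp(-\kappa(t)z^{k+1})\equiv\mathcal M_0(z)\pmod{z^{R+1}},\qquad \kappa(t)=\frac{\kappa_0(a\chi_h(t))^{k+1}}{(k+1)!}.\tag{B.12}$$
Let the error density be $f_0$ under $\tau=0$, and under $\tau=1$ let it be
$$f_1(\cdot|t)=\sum_{l=0}^R\frac{(-\kappa(t))^l}{l!}(-\partial_y)^{l(k+1)}f_0.$$
Then $f_1/f_0=1+O(\rho)$, the moments of order $0,\dots,k$ are unchanged, and $\|\kappa^l\|_\beta\le Cc^{k+1}$ for $1\le l\le R$. So both priors are supported on $\mathcal P$. The targets differ by at least a multiple of $\rho$.

We apply Lemma B.5. Replacing $f_1$ by $f_0$ changes $\ell_1$ by at most $C^p\rho$. Expand $\prod_{l\le p}f_0(y_l-m(t_l))/f_0(y_l)$ to order $k$ in the values $m(t_l)$. The polynomial part has the same mean under both priors, and by (B.7) the remainder is at most $C^pa^{k+1}$. Hence $|\ell_1-\ell_0|\le C^p\rho$.

For a single response expand to order $R$ instead. The coefficient of $(-\partial_y)^jf_0$ is $O(a^j)$, and by (B.12) it is the same under both priors for $j\le R$. Thus $\mathrm{KL}_t\le Ca^{2R+2}$, and $\mathrm{KL}\to0$.

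**The bound $r^*\le r_1$.** Here each cube of the construction contains many observations, so Lemma B.5 is not available.

*Step 1: the priors.* Fix a small $\eta>0$ and put $D=2^d$. Choose $\delta$ with $1/\delta\in\mathbb N$ and $n\delta^{2s+d}\asymp n^{-2(D+1)\eta}$. Let $a=c\delta^s$, $w=an^{-\eta}$ and $\lambda=n\delta^d$. For small $\eta$, $\lambda$ grows polynomially. Under both priors let
$$m(t)=a\sum_\nu\xi_\nu\phi_1(t/\delta-\nu),$$
where the $\xi_\nu$ are independent with a common density in $C^\infty(\mathbb R)$ supported on $[-1,1]$.

Take a smooth $\varphi$ with support in $(-1,1)$ that equals one near zero, and define
$$g(y)=cw^{\gamma+k}\frac{d^{k+1}}{dy^{k+1}}\Big[\varphi(y/a)\cos(y/w-k\pi/2)\Big]=w^{\gamma-1}\operatorname{Re}\big[\varphi_n(y/a)\exp(\mathrm iy/w)\big].$$
Here $\varphi_n$ is supported in $[-1,1]$, and each of its derivatives is bounded uniformly in $n$. The two error densities are $f_0\pm g$.

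The moments of $g$ of order $0,\dots,k$ vanish. Its primitive equals $cw^\gamma$ at zero, and the $j$th derivative of the primitive is $O(cw^{\gamma-j})$ for every $j$. So both priors are supported on $\mathcal P$, and the targets differ by at least $2cw^\gamma$. Since $w^\gamma=n^{-r_1-O(\eta)}$, it remains to show that the total variation distance tends to zero for each small $\eta$.

Divide $[0,1]^d$ into the $\delta^{-d}\le n$ cubes $Q$ of side $\delta$. We condition on a design with at most $2\lambda$ points in each cube, an event whose probability tends to one. The index $i$ now ranges over all observations. Put
$$\zeta_i^\pm=\frac{(f_0\pm g)(y_i-m(X_i))}{f_0(y_i)}-1,\qquad \ell_Q^\pm=\prod_{X_i\in Q}(1+\zeta_i^\pm).$$
The likelihood ratio $\ell_Q^\pm$ depends only on the $D$ variables $\xi_\nu$ at the vertices of $Q$.

*Step 2: one cube carries little information.* Let $\partial^\iota$, $\iota\in\{0,1\}^D$, denote a mixed derivative in these variables. We have $E_0\partial^\iota\zeta_i^\pm=0$. By (B.7) and $\gamma\ge3/2$,
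$$E_0(\partial^\iota\zeta_i^\pm)^2\le C\big(a^2+aw^{2\gamma-2}n^{2\eta|\iota|}\big)\le Ca^2n^{2\eta|\iota|}.\tag{B.13}$$
Products of the $\zeta_i^\pm$ over different index sets are orthogonal, and so are their derivatives. Leibniz's rule therefore gives
$$E_0\big(\partial^\iota(\ell_Q^\pm-1)\big)^2\le n^{2D\eta}\sum_{p\ge1}\frac{p^{2D}(C\lambda a^2)^p}{p!}\le Cn^{-2\eta}.$$
Every smooth $H$ on $[-1,1]^D$ satisfies $\sup|H|\le\sum_\iota\int|\partial^\iota H|$, by iterating the one-dimensional inequality. Hence $E_0\sup_\xi|\ell_Q^\pm-1|\le Cn^{-\eta}$. With $\underline\ell_Q=\inf_{\xi,\pm}\ell_Q^\pm\ge0$ we obtain
$$0\le\pi_Q:=1-E_0\underline\ell_Q\le Cn^{-\eta}.\tag{B.14}$$

*Step 3: boundedly many cubes do not reveal the sign.* Fix an integer $R$ with $\eta(R+1)>1$. For a set $\mathcal T$ of cubes write $\ell_{\mathcal T}^\pm=E_\xi\prod_{Q\in\mathcal T}\ell_Q^\pm$. We claim that
$$\max_{|\mathcal T|\le R}E_0|\ell_{\mathcal T}^+-\ell_{\mathcal T}^-|=o(1/n).\tag{B.15}$$
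Expand $\ell_{\mathcal T}^\pm=\sum_SE_\xi\prod_{i\in S}\zeta_i^\pm$ over the subsets $S$ of the observations in these cubes. By orthogonality and (B.13), the part with $|S|>R$ has squared $L^2$ norm at most $\sum_{p>R}(C\lambda a^2)^p/p!=o(n^{-2})$.

For $|S|\le R$, only terms with an odd number of factors $g$ depend on the sign. Write each such factor as a sum of two complex exponentials. Every resulting term has the form
$$E_\xi\Big[\Psi(\xi)\exp\Big(-\mathrm in^\eta\sum_\nu z_\nu\xi_\nu\Big)\Big],\qquad z_\nu=\sum_{i\in S'}\sigma_i\phi_1(X_i/\delta-\nu),$$
where $S'\subset S$ has odd size and $\sigma_i=\pm1$. Each derivative of $\Psi$ is bounded uniformly in $n$ and in the responses. Indeed, $m/a$ is linear in $\xi$ with bounded coefficients, (B.7) controls the factors involving $f_0$, and the factors involving $\varphi_n$ vanish unless $|y_i|\le2a$.

At most $DR$ of the $z_\nu$ are nonzero, and their sum $\sum_{i\in S'}\sigma_i$ is an odd integer. So $|z_\nu|\ge1/(DR)$ for some $\nu$. Repeated integration by parts in this $\xi_\nu$ shows that the term is $O(n^{-A})$ for every $A$. There are at most $(n+1)^R$ such sets $S$, and (B.15) follows.

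*Step 4: the whole sample.* The two mixture densities are
$$\sum_{\mathcal S}\ \prod_{Q\notin\mathcal S}\underline\ell_Q\cdot\Xi_{\mathcal S}^\pm,\qquad \Xi_{\mathcal S}^\pm=E_\xi\prod_{Q\in\mathcal S}(\ell_Q^\pm-\underline\ell_Q)\ge0,$$
where $\mathcal S$ ranges over all sets of cubes. For either sign, the term $\mathcal S$ has mass $\prod_{Q\notin\mathcal S}(1-\pi_Q)\prod_{Q\in\mathcal S}\pi_Q$.

Call two cubes adjacent if they share a vertex. There are at most $Cn$ connected sets of at most $R+1$ cubes. By (B.14), the sets $\mathcal S$ with a component of more than $R$ cubes therefore have total mass at most $Cn^{1-\eta(R+1)}\to0$.

For the other sets, $\Xi_{\mathcal S}^\pm$ factorizes over the components of $\mathcal S$, and we change the sign in one component at a time. For a given component $\mathcal T$, the masses of the remaining factors sum to at most one over all $\mathcal S$ having this component. The $L^1$ distance between the mixtures is thus at most
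$$o(1)+\sum_{\mathcal T\text{ connected},\ |\mathcal T|\le R}E_0|\Xi_{\mathcal T}^+-\Xi_{\mathcal T}^-|.$$
Expanding the product in $\Xi_{\mathcal T}^\pm$ and using $E_0\underline\ell_Q\le1$ bounds each summand by $\sum_{\mathcal T'\subset\mathcal T}E_0|\ell_{\mathcal T'}^+-\ell_{\mathcal T'}^-|$. This is $o(1/n)$ by (B.15), so the distance tends to zero. □

## C References

M. G. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

P. M. Aronow and P. Lopatto (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

J. van den Berg and C. Maes (1994). *Disagreement percolation in the study of Markov fields.* Ann. Probab. 22, 749–763.

R. J. Carroll and P. Hall (2004). *Low order approximations in deconvolution and regression with errors in variables.* J. R. Statist. Soc. B 66, 31–46.

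E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang (2026). *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach.* arXiv:2609.08783.

J. Jin, L. Mackey and V. Syrgkanis (2025). *It's hard to be normal: the impact of noise on structure-agnostic estimation.* arXiv:2507.02275.

S. Kiwitt and N. Neumeyer (2010). *Estimating the conditional error distribution in nonparametric regression.* Preprint 2010-07, Universität Hamburg.

H. L. Koul (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models.* Second edition, Springer.

L. Mackey, V. Syrgkanis and I. Zadik (2018). *Orthogonal machine learning: power and limitations.* Proc. 35th International Conference on Machine Learning.

U. U. Müller, A. Schick and W. Wefelmeyer (2009). *Estimating the error distribution function in nonparametric regression with multivariate covariates.* Statist. Probab. Lett. 79, 957–964.

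W. K. Newey and J. M. Robins (2018). *Cross-fitting and fast remainder rates for semiparametric estimation.* arXiv:1801.09138.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). *Higher order influence functions and minimax estimation of nonlinear functionals.* IMS Collections 2, 335–421.

Y. Shen, C. Gao, D. Witten and F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

N. Veraverbeke, I. Gijbels and M. Omelka (2014). *Preadjusted non-parametric estimation of a conditional distribution function.* J. R. Statist. Soc. B 76, 399–438.

L. Wang, L. D. Brown, T. T. Cai and M. Levine (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.
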